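# A short proof of the Gramian energy bound for bilinear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Zhao and Cortés on discrete-time bilinear systems with a positive definite reachability Gramian $\mathcal W$. The theorem says that reaching a state $x$ from the origin takes input energy at least $x^T\mathcal W^{-1}x$, provided the input obeys an explicit amplitude bound. We observe that the auxiliary matrix in that bound, whenever it is defined, is the inverse of $\mathcal W-BB^T$, where $B$ is the input matrix. The theorem then follows, with its original constants, because a matrix with orthonormal rows does not increase lengths. The same observation shows that the amplitude bound, whenever it is defined, is positive exactly when the bilinear coefficient matrices jointly have full row rank. This settles a question left open by Zhao and Cortés.

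## I. Introduction

In many networks an actuator changes the strength of the links as well as the states of the nodes. Bilinear systems are a basic model of this situation. Their minimum control energy has no closed form in general, so one would like to estimate it from a Gramian, as one does for linear systems. Zhao and Cortés [1, Theorem 2] obtained such an estimate for inputs of bounded amplitude, and it is the basis of their reachability metrics. Here we show that the estimate comes from an orthogonal projection.

*Literature review:* For linear systems, the link between the Gramian and the input energy is a classical least-norm argument [2]. For continuous-time bilinear systems, [3] and [4] study estimates near the origin. The works [5] and [6] give global estimates, the former with modified Gramians and the latter with a factor exponential in the input energy. For linear switched systems, [7] studies Gramians defined by a Lyapunov inequality common to all modes.

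The discrete-time bilinear Gramian is taken from [8]. The closest work to ours is [1], with its conference version [9], and we know of no other proof of its energy bound. That proof writes the one-step energy balance as a quadratic form with an input-dependent block matrix. It determines the sign of one block from a generalized Lyapunov equation, computes and estimates the Schur complement, and applies the Schur complement lemma. Whether the resulting amplitude bound is always positive is left open in [1, Remark 2].

*Statement of contributions:* Our first contribution is a proof of [1, Theorem 2], with the same hypotheses and constants, that needs no Lyapunov equation, block quadratic form, or Schur complement. It uses only two properties of the Gramian, $\mathcal W>0$ and $\mathcal W\ge BB^T$. The tools are classical. The simplification comes from recognizing the auxiliary matrix of [1] as $(\mathcal W-BB^T)^{-1}$. Our second contribution is a rank criterion for the amplitude bound to be positive, valid whenever the bound is defined. We also give a rank-deficient system for which no positive amplitude bound works.

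*Organization:* Section II describes the system and its Gramian. Section III states and proves the energy bound. Section IV, which that proof does not use, treats the positivity question. Section V concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_\infty$ for the maximum norm. Inequalities between symmetric matrices refer to the semidefinite order, and $\lambda_{\max}$ is the largest eigenvalue. For $M>0$, we let $M^{1/2}$ be the positive definite square root and set $\|x\|_M^2=x^TMx$. The identity matrix of size $n$ is $I_n$, and $\otimes$ is the Kronecker product.

## II. Problem Formulation

Let $A,F_1,\dots,F_m\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, and put $F=[F_1\ \cdots\ F_m]$. The bilinear system $(A,F,B)$, started at the origin, is

$$
x(k+1)=A_{u(k)}\,x(k)+Bu(k),\qquad x(0)=0,\tag{1}
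$$

where $u(k)\in\mathbb R^m$ and $A_u\triangleq A+\sum_{j=1}^m u_jF_j$.

**Definition 1** *(Reachability Gramian [8]).* The reachability Gramian of $(A,F,B)$ is

$$
\mathcal W=\sum_{i=1}^\infty\ \sum_{k_1,\dots,k_i=0}^\infty\mathcal P_i\mathcal P_i^T,\tag{2}
$$

where $\mathcal P_1=A^{k_1}B$ and $\mathcal P_i=A^{k_i}F(I_m\otimes\mathcal P_{i-1})$ for $i\ge2$.

As in [1], our standing assumption is that (2) converges and $\mathcal W>0$. Every term of (2) is positive semidefinite and one of them is $BB^T$, so

$$
\mathcal W-BB^T\ge0.\tag{3}
$$

We seek a lower bound on the input energy $\sum_{k=0}^{K-1}\|u(k)\|^2$ in terms of $\mathcal W$ and $x(K)$.

## III. Minimum Input Energy for Reachability

The amplitude bound of [1] is built from the matrices

$$
\begin{aligned}
N&\triangleq B^T\mathcal W^{-1}B-I_m,\\
\Psi&\triangleq\mathcal W^{-1}-\mathcal W^{-1}BN^{-1}B^T\mathcal W^{-1},\\
\mathcal G&\triangleq A^T\Psi A-\mathcal W^{-1},
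\end{aligned}
$$

and the numbers

$$
c_0\triangleq\lambda_{\max}(\mathcal G),\qquad
c_1\triangleq\sum_{j=1}^m\|A^T\Psi F_j+F_j^T\Psi A\|,\qquad
c_2\triangleq\sum_{i,j=1}^m\|F_j^T\Psi F_i\|.
$$

The bound is the following root of $c_0+c_1r+c_2r^2=0$:

$$
r\triangleq\frac{-c_1+(c_1^2-4c_2c_0)^{1/2}}{2c_2}.\tag{4}
$$

The numerator is the constant called $\beta$ in [1]. Here, as there, these formulas presuppose that $N$ is invertible and $c_2\neq0$.

**Theorem 1** *(Gramian energy bound [1, Theorem 2]).* Let the system (1) have Gramian $\mathcal W>0$, with $\Psi$ and $r$ defined as above, and let $K\ge1$. If $\|u(k)\|_\infty\le r$ for $k=0,\dots,K-1$, then

$$
\sum_{k=0}^{K-1}\|u(k)\|^2\ \ge\ x^T(K)\,\mathcal W^{-1}x(K).\tag{5}
$$

*Proof:* Since $(\mathcal W-BB^T)\mathcal W^{-1}B=-BN$, we have

$$
(\mathcal W-BB^T)\Psi=(\mathcal W-BB^T)\mathcal W^{-1}+BB^T\mathcal W^{-1}=I_n.
$$

With (3), this gives $\Psi>0$ and

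$$
\mathcal W=\Psi^{-1}+BB^T.\tag{6}
$$

In other words, the matrix $\mathcal W^{-1/2}[\,\Psi^{-1/2}\ \ B\,]$ has orthonormal rows, so it does not increase lengths. Applying it to the vector $(\Psi^{1/2}A_ux,\,u)$ gives, for all $x$ and $u$,

$$
\|A_ux+Bu\|_{\mathcal W^{-1}}^2\le\|A_ux\|_\Psi^2+\|u\|^2.\tag{7}
$$

If $\|u\|_\infty\le r$, bounding term by term gives

$$
\begin{aligned}
A_u^T\Psi A_u-\mathcal W^{-1}
&=\mathcal G+\sum_{j}u_j(A^T\Psi F_j+F_j^T\Psi A)+\sum_{i,j}u_iu_jF_j^T\Psi F_i\\
&\le(c_0+c_1r+c_2r^2)I_n=0.
\end{aligned}\tag{8}
$$

By (7) and (8), $\|x(k+1)\|_{\mathcal W^{-1}}^2\le\|x(k)\|_{\mathcal W^{-1}}^2+\|u(k)\|^2$. Summing over $k$, with $x(0)=0$, yields (5). ∎

**Remark 1** *(Origin of the ingredients).* Identity (6) is an instance of the Sherman–Morrison–Woodbury formula [10], and (7) is the least-norm argument of linear systems theory [2] applied to a single step. The termwise estimate (8), which is what defines $r$, and the final summation also appear in [1]. The rest of the argument there, including its use of the Lyapunov equation, is replaced by (6) and (7).

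In particular, we never invert $B^T\mathcal W^{-1}B$, as [1, Eq. (18)] does. That matrix is singular when $B$ has dependent columns, for instance when some input acts only on the links. The proof above covers this case too. •

**Remark 2** *(Other admissible inputs and the scalar case).* The amplitude bound enters only through (8). Hence (5) holds whenever $N$ is invertible and every input value satisfies

$$
A_u^T\Psi A_u\le\mathcal W^{-1}.\tag{9}
$$

Condition (9) says that $\|\Psi^{1/2}A_u\mathcal W^{1/2}\|\le1$. By transposition and (6), it is equivalent to $A_u\mathcal WA_u^T+BB^T\le\mathcal W$. This is the Lyapunov inequality of [7], with the input values playing the role of modes.

For a scalar system $(a,f,b)$ with $f\ne0$, the series (2) sums to $\mathcal W=b^2/(1-a^2-f^2)$, so $\Psi^{-1}=(a^2+f^2)\mathcal W$. Then (9) becomes $(a+fu)^2\le a^2+f^2$, that is, $|u+a/f|\le(1+a^2/f^2)^{1/2}$. This recovers [1, Corollary 1], which has a separate proof there. •

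## IV. Positivity of the Input Bound

Theorem 1 is informative only when $r>0$, which amounts to $\mathcal G<0$. Zhao and Cortés found this to hold in all their randomly generated examples and left the general case open [1, Remark 2]. Identity (6) decides the question.

**Proposition 1** *(Rank criterion).* Suppose $\mathcal W>0$ and $N$ is invertible. Then $\mathcal G\le0$ and $\operatorname{rank}\mathcal G=\operatorname{rank}F$. If moreover $F\neq0$, then $r$ is a well-defined nonnegative real number, and $r>0$ if and only if $\operatorname{rank}F=n$.

*Proof:* The terms of (2) are positive semidefinite, so we may regroup them. Those with $k_i\ge1$ sum to $A\mathcal WA^T$. Those with $k_i=0$ and $i\ge2$ sum to $F(I_m\otimes\mathcal W)F^T$. The remaining term is $BB^T$. This is the generalized Lyapunov equation of [8], and by (6) it reads

$$
\Psi^{-1}=A\mathcal WA^T+F(I_m\otimes\mathcal W)F^T.
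$$

With $S=\Psi^{1/2}A\mathcal W^{1/2}$, we therefore have

$$
\begin{aligned}
I_n-S^TS&=-\mathcal W^{1/2}\,\mathcal G\,\mathcal W^{1/2},\\
I_n-SS^T&=\Psi^{1/2}F(I_m\otimes\mathcal W)F^T\Psi^{1/2}.
\end{aligned}
$$

Because $S$ is square, these two symmetric matrices have the same eigenvalues, with multiplicity. The second is positive semidefinite and has the same rank as $F$. This proves the claims about $\mathcal G$.

It follows that $c_0\le0$, with strict inequality exactly when $\operatorname{rank}F=n$. If $F\ne0$, then $c_2>0$ because $\Psi>0$. Since $c_1\ge0$, the claims about $r$ follow from (4). ∎

A generic $F$ has full row rank, which is consistent with the experiments in [1]. The condition holds in particular if some $F_j$ is nonsingular, an assumption made in continuous time in [3]. The next example shows that, without the rank condition, inequality (5) itself can fail for arbitrarily small inputs.

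**Example 1** *(A system with no positive amplitude bound).* Consider

$$
x_1(k+1)=\tfrac12x_1(k)+u(k),\qquad x_2(k+1)=\tfrac12x_2(k)+x_1(k)u(k).
$$

Only the terms with $i\le2$ contribute to (2), and $\mathcal W=\operatorname{diag}(4/3,\,16/9)$. Here $N=-1/4$ and $\operatorname{rank}F=1$, so $r=0$.

Fix $\varepsilon>0$ and $K\ge2$, and let $u(k)=2^{k+1-K}\varepsilon$ for $0\le k<K$, so that $|u(k)|\le\varepsilon$. With $\delta=4^{-K}$,

$$
\sum_{k=0}^{K-1}u^2(k)=\tfrac43\varepsilon^2(1-\delta),\qquad x_1(K)=\tfrac43\varepsilon(1-\delta).
$$

All inputs and states are nonnegative, so $x_2(K)\ge u(K-2)u(K-1)=\varepsilon^2/2$. Hence

$$
x^T(K)\mathcal W^{-1}x(K)-\sum_{k=0}^{K-1}u^2(k)\ \ge\ \tfrac9{64}\varepsilon^4-\tfrac43\varepsilon^2\delta.
$$

The right side is positive for large $K$. Thus no positive amplitude bound guarantees (5) on all horizons for this system. •

## V. Conclusions

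We have derived the energy bound of Zhao and Cortés, under its original hypotheses, from the decomposition $\mathcal W=\Psi^{-1}+BB^T$. The same decomposition gives their scalar result and shows that their amplitude bound, whenever it is defined, is positive exactly when $F$ has full row rank. We have not determined which rank-deficient systems still satisfy (5) for all sufficiently small inputs.
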